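\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\renewcommand{\phi}{\varphi}

\title{The Zero-Shot RL Loss from a Sign Flip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A zero-shot reinforcement learning (RL) agent summarizes a reward function
by a vector $z$, then runs a pretrained policy $\pi_z$. Ollivier
\cite{direct} showed that for a Gaussian prior on rewards, with $z$ obtained
by projecting the reward onto some features, the expected return reduces to
an explicit Gaussian average over $z$. Moreover, the best $\pi_z$ is an
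optimal policy for the projected reward.

We give a simpler proof of this theorem. Flipping the sign of the part of the
reward missed by the features changes neither the prior nor the policy, so
that part earns nothing on average. The proof needs only Pythagoras' theorem
and a linear change of variables, and involves no posterior distribution.

The same argument applies to every rotation-invariant prior with a finite
mean: only the distribution of $z$ changes.
\end{abstract}

\section{Introduction}

In zero-shot reinforcement learning (RL), an agent is trained without
rewards, and must later act on any given reward function $r$ with no further
learning. Successor features \cite{usf,zeroshot} do this by regressing $r$
on some features $\phi$, and running a policy $\pi_z$ indexed by the vector
$z$ of regression coefficients.

Given a prior on $r$, the \emph{zero-shot RL loss} is minus the expected
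return of this procedure. It is an integral over all reward functions, with
one dimension per state. The main theorem of Ollivier
\cite[Theorem~6]{direct} turns it, for Gaussian priors, into an integral over
$z$ alone. This is the basis for his algorithm to learn features under such
priors, and for his observation that VISR \cite{visr} nearly optimizes
downstream performance.

The proof in \cite{direct} is Bayesian. It expresses the loss through the
posterior mean of $r$ given $z$, then computes this mean by restricting a
Gaussian to an affine subspace. We are not aware of another proof in the
literature. Related work studies the best features for strongly regularized
policies \cite{features}, bounds the suboptimality caused by the regression
residual on a single task \cite{bls}, or bounds adaptation to Gaussian
rewards in terms of empowerment \cite{empowerment}.

In this note:
\begin{itemize}
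\item We prove the full theorem without computing a posterior
(Section~\ref{sec:main}; the proof is in Appendix~\ref{sec:proofs}). Each
task has a mirror image that is just as likely and gets the same policy, and
the residuals of the two tasks cancel.

\item We record that this cancellation holds for non-Gaussian priors with the
same symmetry (Section~\ref{sec:symmetric}).

\item We compare the two proofs step by step (Section~\ref{sec:comparison}).
\end{itemize}

The tools are classical. Splitting a Gaussian vector into a fit and a
residual is standard in least squares. Averaging a sample with its mirror
image is the idea behind antithetic variates \cite{antithetic}. For
rotation-invariant distributions, residuals are known to have conditional
mean zero \cite{elliptical}, and this property characterizes such
distributions \cite{eaton}. Our contribution is the shorter route to
Ollivier's theorem.

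\section{Setup, Notation, and Gaussian Reward Priors}

\subsection{General Notation}
\label{sec:notation}

\paragraph{Markov decision process.}
We use the finite setting and the notation of \cite{direct}; see
Remark~\ref{rem:infinite} for infinite spaces. Fix a reward-free Markov
decision process with finite state space $S$, finite action space, discount
factor $0<\gamma<1$, and initial distribution $\rho_0$. The value function of
a policy $\pi$ for a reward $r\in\R^S$ is
$V^\pi_r(s_0):=\sum_{t\geq 0}\gamma^t\,\E[r(s_t)\mid s_0,\pi]$.

A policy is \emph{optimal} for $r$ if it maximizes $V^\pi_r(s_0)$ at every
$s_0$. Optimal policies exist, and can be chosen measurably in
$r$.\footnote{In a finite discounted Markov decision process, every reward
has a deterministic optimal policy \cite[Chapter~6]{puterman}. List the
finitely many deterministic policies and take the first optimal one. This is
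measurable because $V^\pi_r$ is linear in $r$, so that each policy is optimal
on a closed set of rewards.}

\paragraph{Occupation measures.}
The occupation measure of $\pi$ is the probability distribution
$d_\pi(s):=(1-\gamma)\sum_{t\geq 0}\gamma^t
\Pr(s_t=s\mid s_0\sim\rho_0,\pi)$. Summing against $r$ gives
\begin{equation}
\label{eq:occupation}
\E_{s\sim d_\pi}\,r(s)=(1-\gamma)\,\E_{s_0\sim\rho_0}V^\pi_r(s_0).
\end{equation}

\subsection{The Zero-Shot RL Loss}

A zero-shot method consists of a task representation
$\Phi\colon\R^S\to\R^d$ and a family of policies $(\pi_z)_{z\in\R^d}$, both
measurable. Its loss under a prior $\beta$ on rewards is
\begin{equation}
\label{eq:loss}
\ell_\beta(\Phi,\pi):=
-\E_{r\sim\beta}\,\E_{s_0\sim\rho_0}V_r^{\pi_{\Phi(r)}}(s_0).
\end{equation}

\subsection{Gaussian Priors and Linear Task Representations}

Let $\langle\cdot,\cdot\rangle_K$ be any inner product on $\R^S$. The
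associated Gaussian prior has density
\begin{equation}
\label{eq:prior}
\beta(r)\propto\exp\left(-\tfrac12\norm{r}_K^2\right).
\end{equation}
The white noise and Dirichlet priors of \cite{direct} are two choices of $K$.

Let $\phi=(\phi_1,\ldots,\phi_d)\colon S\to\R^d$ be linearly independent
features, so that the matrix $C_{ij}:=\langle\phi_i,\phi_j\rangle_K$ is
positive definite. Write $\langle r,\phi\rangle_K$ for the vector with
entries $\langle r,\phi_i\rangle_K$. The representation of a reward $r$, and
the reward attached to a vector $z\in\R^d$, are defined as
\begin{equation}
\label{eq:representation}
\Phi(r):=C^{-1}\langle r,\phi\rangle_K,
\qquad
r_z(s):=\phi(s)^\top z.
\end{equation}

\section{Computing the Zero-Shot RL Loss by Symmetry}

\subsection{The Residual Reward Earns Nothing on Average}
\label{sec:main}

We can now state Ollivier's theorem.

\begin{thm}[Zero-shot RL loss under a Gaussian prior \cite{direct}]
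\label{thm:main}
Let $\beta$ be the prior \eqref{eq:prior} and $\Phi$ the representation
\eqref{eq:representation}. Then, for every family of policies $(\pi_z)$,
\begin{equation}
\label{eq:main}
\ell_\beta(\Phi,\pi)=-\frac{1}{1-\gamma}\,
\E_{z\sim N(0,C^{-1})}\,\E_{s\sim d_{\pi_z}}\,\phi(s)^\top z.
\end{equation}

Moreover, given $\Phi$, the loss is minimized by taking each $\pi_z$ to be an
optimal policy for $r_z$. A family is a minimizer if and only if, for almost
every $z$, the policy $\pi_z$ maximizes the expected return for $r_z$
starting from $\rho_0$.
\end{thm}

The reason is that tasks come in pairs. Write $r=r_z+u$ with $z=\Phi(r)$, and
define the \emph{mirror task} of $r$ as
\begin{equation}
\label{eq:mirror}
r':=r_z-u.
\end{equation}
This is the reflection of $r$ across the span of the features. The two tasks
have the same norm, so they are equally likely. They have the same $z$, so
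the agent behaves identically on both. Whatever it gains from the residual
$u$ on one task, it loses on the other.

\subsection{The Prior Need Not Be Gaussian}
\label{sec:symmetric}

The pairing does not depend on the shape of the Gaussian density. This gives
the following by-product, which is not needed for Theorem~\ref{thm:main}.

\begin{prop}[Mirror-symmetric priors]
\label{prop:symmetric}
Let $\Phi$ be as in \eqref{eq:representation}. Let $\beta$ be any prior with
$\E_{r\sim\beta}\norm{r}_K<\infty$ that is invariant under $r\mapsto r'$.
Then Theorem~\ref{thm:main} holds with $N(0,C^{-1})$ replaced by the
distribution of $\Phi(r)$, and with ``almost every'' referring to that
distribution.

If $\beta$ is invariant under all linear isometries of $\norm{\cdot}_K$, the
symmetry assumption holds for every choice of features.
\end{prop}

For instance, one may take the uniform distribution on the sphere
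$\norm{r}_K=1$. Such a prior does not depend on $\phi$, so it can be used to
compare different sets of features.

\section{Discussion}

\subsection{What Has Been Simplified?}
\label{sec:comparison}

\paragraph{Comparison with the original proof.}
In \cite{direct}, the theorem is deduced from Propositions~2 and~4 of that
paper. Including their proofs, the formula \eqref{eq:main} takes five steps:
\begin{enumerate}
\item Disintegrate the prior along the probability-zero events $\Phi(r)=z$,
and rewrite the loss using the posterior mean reward.
\item Orthonormalize the features with the matrix $C^{-1/2}$.
\item Show, by a rotation, that a Gaussian restricted to an affine subspace
is centered at the point of least norm.
\item Find this point by solving a constrained minimization problem.
\item Complete the features into an orthonormal basis to get the distribution
of $z$, then undo the orthonormalization.
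\end{enumerate}
None of these steps occurs in Appendix~\ref{sec:proofs}. We write the density
of the prior once, in the coordinates $(z,u)$. Its symmetry in $u$ replaces
the first four steps, and the distribution of $z$ is read off the same
formula.

\paragraph{Comparison with general Gaussian theory.}
One could also shorten the original proof by quoting the conditioning formula
for Gaussian vectors, or the theorem that uncorrelated, jointly Gaussian
vectors are independent. This leaves covariances to compute and moves the
rest of the work into the quoted result. Our proof quotes no property of
Gaussians beyond the definition of their density. The cancellation does not
rest on independence either: under the uniform prior on a sphere, $z$
determines $\norm{u}_K$, and the residual still cancels.

\subsection{How Far Does the Argument Go?}

Some symmetry of the prior is essential to the proof. The mirror image of a
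goal-reaching reward is usually not a goal-reaching reward, so the argument
does not apply to the sparse priors of \cite{direct}. Those lie outside
Theorem~\ref{thm:main}, and are handled there by a separate formula.

Finiteness of the state space matters much less.

\begin{rem}[Infinite state spaces]
\label{rem:infinite}
For general measurable state and action spaces, replace $\R^S$ with any
finite-dimensional inner product space $F$ of bounded measurable rewards that
contains the features. The proof of \eqref{eq:main} is unchanged, and any
measurable family of optimal policies for the $r_z$ still minimizes the loss.

On infinite spaces, \cite{direct} describes Gaussian priors through their
finite-dimensional projections. The $K$-orthogonal projection onto $F$ has
density \eqref{eq:prior} on $F$ and leaves $z$ unchanged. Since the
right-hand side of \eqref{eq:main} does not involve $F$, it gives the loss in
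all these projections at once.
\end{rem}

\section{Conclusions}

The formula for the zero-shot RL loss under a Gaussian prior follows from one
reflection. Neither the prior nor the agent can tell a task from its mirror
image across the span of the features, so only the projected reward
contributes to the expected return. Beyond this symmetry, the Gaussian form
of the prior only fixes the distribution $z\sim N(0,C^{-1})$.

\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U$ be the space of rewards $K$-orthogonal to all the features. Since
$\langle r-r_z,\phi\rangle_K=\langle r,\phi\rangle_K-Cz$, we have
$r-r_z\in U$ exactly when $z=\Phi(r)$. So $r=r_z+u$ defines linear
coordinates $(z,u)\in\R^d\times U$ on rewards, with $z=\Phi(r)$. The Jacobian
is constant, and $\norm{r}_K^2=z^\top Cz+\norm{u}_K^2$ by Pythagoras'
theorem. Hence the prior density of $(z,u)$ is proportional to
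\begin{equation}
\label{eq:density}
\exp\left(-\tfrac12 z^\top Cz\right)\,
\exp\left(-\tfrac12\norm{u}_K^2\right).
\end{equation}
Integrating out $u$ gives $z\sim N(0,C^{-1})$.

By \eqref{eq:occupation} and \eqref{eq:loss},
\begin{equation}
\label{eq:split}
-(1-\gamma)\,\ell_\beta(\Phi,\pi)
=\E_{z}\,\E_{s\sim d_{\pi_z}}\,r_z(s)
+\E_{z,u}\,\E_{s\sim d_{\pi_z}}\,u(s),
\end{equation}
where the inner expectations are bounded by the integrable quantities
$\norm{r_z}_\infty$ and $\norm{u}_\infty$. The substitution $u\mapsto-u$
preserves the density \eqref{eq:density} and the policy $\pi_z$. So the last
term equals its own opposite, and is $0$. This proves \eqref{eq:main}.

Finally, let $\pi^\star_z$ be optimal for $r_z$. By \eqref{eq:main} and
\eqref{eq:occupation},
\[
\ell_\beta(\Phi,\pi)-\ell_\beta(\Phi,\pi^\star)
=\E_z\left[\E_{s_0\sim\rho_0}V^{\pi^\star_z}_{r_z}(s_0)
-\E_{s_0\sim\rho_0}V^{\pi_z}_{r_z}(s_0)\right].
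\]
The bracket is nonnegative. So $\pi^\star$ minimizes the loss, and $\pi$ does
too if and only if the bracket vanishes for almost every $z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:symmetric}]
Repeat the proof above from \eqref{eq:split} onward. The rewards $r_z$ and
$u$ are linear in $r$, hence integrable. The substitution $u\mapsto-u$ is the
map $r\mapsto r'$, which preserves $\beta$ by assumption. For the last claim,
this map is linear, and
$\norm{r'}_K^2=z^\top Cz+\norm{u}_K^2=\norm{r}_K^2$ whatever the features.
\end{proof}

\end{document}
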